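# Smoothed Deep ReLU Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep ReLU Simplex algorithm of Hinz and van de Geer terminates after finitely many steps on regular ReLU networks, and networks with random biases are almost surely regular. The available bounds on the number of steps are exponential in the input dimension $d$. We consider arbitrary weights and depth, random biases and a small random linear term. A randomized scheme built from the same steps then finds an exact local minimum with high probability in $M^{\exp(O(\sqrt{\log d}))}=M^{d^{o(1)}}$ steps. Here $M$ is polynomial in the network size, its Lipschitz constant, the radius of a sublevel set and the inverse noise level. For the unmodified algorithm and $L$ hidden layers, we prove the bound $M^{O(\min\{\sqrt{Ld},\,d^{2/3}\})}$ for all starting points and pivot rules. For $L\ge2$ this exponent is optimal up to a logarithmic factor.

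## 1 Introduction

### 1.1 Feed-forward ReLU neural networks

A ReLU network with input dimension $d=n_0$ and hidden layers of widths $n_1,\dots,n_L$ is a function
$$f(x;b)=W_{L+1}\,g^{(L)}\circ\dots\circ g^{(1)}(x),\qquad g^{(l)}(h)=(W_lh+b_l)_+ ,$$
with real values, where $t_+=\max(t,0)$ acts entrywise. It has $N=n_1+\dots+n_L$ neurons, and $b\in\mathbb R^N$ collects their biases. We assume $N\ge d$.

Let $A_i(x;b)$ be the argument of the ReLU at neuron $i$. The *hyperplane pattern* at $x$ is $H(x)=(\operatorname{sign}A_i(x;b))_i$, and the points with a given pattern form a *cell*. By induction over the layers, a cell is described by one affine equation for each zero of its pattern and one strict affine inequality for each other entry. The function $f$ is affine on each cell. Cells of dimension zero and one are *vertices* and *edges*. A vertex is thus determined by its pattern, which has at least $d$ zeros.

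### 1.2 Smoothed deep ReLU programming

Hinz and van de Geer [1] call the minimization of such functions *deep ReLU programming*. They prove that independent, continuously distributed biases almost surely make the network *regular*, a linear independence condition on the kinks through each point. Their main result is the DRLSimplex algorithm. Started outside the kinks of a regular network, it has the following properties.

- It moves along a polygonal line on which the objective does not increase.
- At most $d$ moves lead to a vertex. Every later move follows a strictly descending edge, selected by a *pivot rule*.
- At each vertex it spends at most $d$ further steps on changing the activation pattern.
- It stops after finitely many steps, at a local minimum or on a descending ray. A step costs $O(\sum_ln_ln_{l-1}+d^2)$ arithmetic operations.

Griewank and Walther [2] prove finite termination for a related active signature method. Counting cells bounds the number of steps, but this bound is exponential in $d$ even for random biases [3]. This leaves two questions. How many steps are needed to find an exact local minimum of a randomly perturbed network? How many does DRLSimplex itself take?

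We study both in the sense of smoothed analysis [4]. The weights are arbitrary and fixed. For $\theta=(b,c)\in\mathbb R^{N+d}$ the objective is
$$F_\theta(x)=f(x;b)+\langle c,x\rangle .$$
The *tilt* $c$ changes no cell and adds the same vector to every gradient, so the four properties remain valid. For almost every $c$, the objective is nonconstant on each cell of positive dimension. The first phase therefore finds a vertex or a descending ray, and the existence of vertices need not be assumed.

Let $\Lambda\ge1$ be such that $f$ and all $A_i$ are $\Lambda$-Lipschitz in $(x,b)$. For example, $\Lambda=L+1$ works if all weight matrices have operator norm at most one. Our assumption on $\theta$ is the following.

> **(S)** The coordinates of $\theta$ are independent, with unimodal densities bounded by $\varphi\ge1$, and $\mathbb E\|c\|^4\le\Lambda^4$.

Uniform or Gaussian noise of size $\sigma\le1$ around arbitrary values satisfies (S) with $\varphi=1/\sigma$, after enlarging $\Lambda$ if necessary. Fix a point $x_0$, a radius $R\ge1$, the closed ball $B=B(x_0,R)$ and any integer
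$$M\ge100\,NR\Lambda\varphi .$$

### 1.3 Main results

Our main result concerns the *Nested DRLSimplex* algorithm of Section 4.

**Theorem 1.** *Assume (S). Nested DRLSimplex performs at most $M^{a(d)}$ steps of DRLSimplex, where*
$$a(d)=1400\exp\big(2.3\sqrt{\ln 3d}\,\big)=d^{o(1)} .$$
*With probability at least $1-7/M$ over $\theta$ and its own random choices, it returns a point $z\in B$ with $F_\theta(z)\le F_\theta(x_0)+M^{-6}$ such that $z$ is an exact local minimum of $F_\theta$ or $\|z-x_0\|\ge R/2$.*

The second alternative takes the place of the descending ray. It cannot occur if the sublevel set $\{F_\theta\le F_\theta(x_0)+1\}$ lies in the open ball of radius $R/2$ around $x_0$. The depth enters the bound only through $N$ and $\Lambda$.

For the unmodified algorithm the depth does matter. Put
$$\gamma=\min\{\sqrt{Ld},\ d^{2/3}\}.$$

**Theorem 2.** *Assume (S), and let $d$ exceed a suitable absolute constant. Let $\mathcal T$ be the largest number of steps that DRLSimplex makes before it stops or leaves $B$, over all starting points in $B$ and all pivot rules. Then*
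$$\mathbb P\big[\mathcal T>tM^{7\gamma}\big]\le3t^{-2}\quad(t\ge1),\qquad\mathbb E\,\mathcal T\le4M^{7\gamma}.$$

**Theorem 3.** *Let $d\ge10^6$ and $2\le L\le d^{1/3}$. There are a network with $L$ hidden layers and biases $b^0$, and a radius $R$, with $N,\Lambda,R\le d^{O(1)}$, such that the following holds. For every $\theta$ with $\|\theta-(b^0,0)\|_\infty\le1/(300L)$ there is a nonempty open set $\Omega$ with two properties.*

1. *Every continuous path that starts in $\Omega$ and does not increase $F_\theta$ stays in $B(0,R)$.*
2. *If such a path is polygonal and ends at a local minimum, it has at least $(2d/L^3)^{\sqrt{Ld}/800}$ segments.*

*If $c=0$ is fixed, there is such a network with $L=2$ that forces $4^{d-1}$ segments whenever $\|b-b^0\|_\infty\le10^{-5}$.*

Consider networks with at most $L\ge2$ hidden layers, and let $M$ be a sufficiently large fixed power of $d$. By Theorems 2 and 3, the worst value of $\log\mathbb E\,\mathcal T$ lies between constant multiples of $\gamma$ and $\gamma\log d$. For $L\le d^{1/3-\epsilon}$ with fixed $\epsilon>0$, it is of exact order $\sqrt{Ld}\log d$. The last claim of Theorem 3 shows that the tilt cannot be omitted from Theorem 2.

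### 1.4 Notation and structure

Norms are Euclidean unless indicated. As in [1], we compute with exact real numbers. We also allow rounding and sampling from uniform distributions. We often use that there are at most $(2N+1)^m\le M^m$ ways to select at most $m$ neurons and give each a sign.

Section 2 analyzes how close a random network comes to being irregular. Section 3 provides the building blocks of the algorithm, and Section 4 combines them and discusses related work. Section 5 is a summary. Longer proofs are in Appendix A.

## 2 Mathematical Analysis

### 2.1 Almost critical neurons

With random biases, at most $d$ arguments vanish at any point. Since there can be exponentially many vertices, far more than $d$ arguments may almost vanish somewhere. The first lemma limits this effect.

**Lemma 4.** *Let the biases be independent with densities at most $\psi$, and put $M_\psi=18NR\Lambda\psi$. For an integer $m\ge1$ and $\rho\in(0,1]$, let $E(m,\rho)$ be the event that at every $x\in B$ fewer than $d+m$ neurons satisfy $|A_i(x;b)|\le2\Lambda R\rho$.*

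1. *The event $E(m,\rho)$ fails with probability at most $M_\psi^{d+m}\rho^m$.*
2. *The expected number of vertices in $B$ is at most $M_\psi^d$.*
3. *Almost surely, each vertex in $B$ is an endpoint of at most $2d$ edges.*

Part 2 is a variant of the bound of Hanin and Rolnick [3].

### 2.2 Excess

For a cube $Q\subset\mathbb R^{N+d}$, let $\mathcal C(x,r,Q)$ be the set of neurons whose argument vanishes for some input in $B(x,r)$ and some parameter in $Q$. By connectedness, every other neuron has a constant nonzero sign there. The *excess* is
$$\operatorname{exc}(x,r,Q)=|\mathcal C(x,r,Q)|-d .$$

**Lemma 5.** *If $\operatorname{exc}(x,r,Q)\le0$, then for each $\theta\in Q$ the ball $B(x,r)$ contains at most one vertex.*

*Proof.* A vertex in the ball has at least $d$ zeros, all in $\mathcal C(x,r,Q)$. This determines its pattern. ∎

Lemma 4 removes the excess only at a radius that is exponentially small in $d$. Inside a fixed ball of small excess, a much larger radius suffices.

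**Lemma 6.** *Let $m,m'\ge0$ be integers, let $Q$ have side $s$, and let $\operatorname{exc}(x,r,Q)\le m$. Partition $Q$ into cubes of side at most $r'/\sqrt N$. Let $\theta$ be uniform on $Q$, and let $Q'$ be the small cube containing it. The probability that some ball $B(y,r')\subset B(x,r)$ has $\operatorname{exc}(y,r',Q')>m'$ is at most*
$$M^m\,(M^2r'/s)^{m'+1}.$$

The dimension does not appear in either exponent. Repeated use of this lemma leads to Theorem 1.

### 2.3 Vertices near affine subspaces

The next two lemmas lead to Theorem 2.

**Lemma 7.** *On $E(m,\rho)$, every affine subspace of dimension at most $k$ has at most*
$$U=M^m\min\{M^{kL},(5/\rho)^k\}$$
*vertices of $B$ within distance $R\rho/2$.*

**Lemma 8.** *Consider a graph with $n$ vertices in $\mathbb R^d$ and degrees at most $2d$, and a real function $f$ on its vertices. Suppose that every affine subspace of dimension at most $k$ has at most $U$ vertices within distance $\eta$. Let $c$ have independent coordinates with densities at most $\varphi$. The probability that $f+\langle c,\cdot\rangle$ varies by at most $\Delta$ on some connected set of more than $U$ vertices is at most*
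$$n\,(4d^{3/2}U\varphi\Delta/\eta)^k .$$

## 3 Algorithmic Primitives

### 3.1 Scales

Let $J$ be the least positive integer with $14^{J(J-1)/2}>3d$. For $0\le j\le J$ put
$$\delta_j=M^{-14^j},\qquad s_j=\delta_j^7,\qquad r_0=R,\qquad r_j=\delta_j\quad(j\ge1).$$
Then $\delta_{j+1}=s_j^2$. A *cube of level $j$* is a set $\bar\theta+[0,s_j)^{N+d}$ with *corner* $\bar\theta\in s_j\mathbb Z^{N+d}$. Each such cube is partitioned by cubes of level $j+1$.

A routine of level $j$ receives a point $x$ and a parameter $\theta$. It either *fails* or returns $z\in B(x,r_j)$ with
$$F_\theta(z)\le F_\theta(x)+\delta_j^6 .\tag{1}$$
The point is labelled as a *minimum*, in which case it is a local minimum of $F_\theta$, or as an *exit*, in which case $\|z-x\|\ge r_j/2$.

### 3.2 Truncated descent

The routine $\mathrm{Descend}(x,\theta)$ has level $J$. It runs DRLSimplex on $F_\theta$ from $x$ for at most $M$ steps. If the trajectory reaches distance $r_J/2$ from $x$, the first such point is returned as an exit. If DRLSimplex stops at a local minimum before that, this point is returned as a minimum. Otherwise the routine fails.

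### 3.3 Hiding the parameter in a random walk

Lemma 6 requires the center of the ball to be chosen without knowledge of the position of $\theta$ within its cube. We therefore let the search move only on simulated parameters, and insert the true parameter once, at a random time.

For $j<J$, the routine $\mathrm{Embed}_j(\theta)$ sets $\delta=\delta_{j+1}$ and $T=\delta^{-6}$ and does the following.

1. It computes the corner $(\bar b,\bar c)$ of the cube of level $j+1$ that contains $\theta$.
2. It draws $t^*$ uniformly from $\{0,\dots,T-1\}$, and $\xi_1,\dots,\xi_T$ uniformly from $\{\pm\delta^4e_1,\dots,\pm\delta^4e_d\}$, all independently.
3. With $S_t=\xi_1+\dots+\xi_t$, it sets $c_t=\bar c-S_{t^*}+S_t$ and $G_t=F_{(\bar b,c_t)}$.
4. It sets $\theta_{t^*}=\theta$. For $t\ne t^*$ it draws $\theta_t$ independently and uniformly from the cube of level $j+1$ with corner $(\bar b,c_t)$.

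If $\|u-v\|\le R$, then
$$\big|F_{\theta_t}(u)-F_{\theta_t}(v)-G_t(u)+G_t(v)\big|\le(2\Lambda\sqrt N+R\sqrt d)\,\delta^7\le\delta^6 .\tag{2}$$

## 4 The Nested DRLSimplex Algorithm

### 4.1 Description

Nested DRLSimplex is the call $\mathrm{Search}_0(x_0,\theta)$ of the following procedure.

**Algorithm 1.** $\mathrm{Search}_j(x,\theta)$

1. If $j=J$, return the result of $\mathrm{Descend}(x,\theta)$.
2. Run $\mathrm{Embed}_j(\theta)$ and set $y_0=x$.
3. For $t=0,\dots,t^*-1$:
   - If $\|y_t-x\|<r_j/2$, call $\mathrm{Search}_{j+1}(y_t,\theta_t)$.
   - If this call was made and returned an exit $z$ with $G_{t+1}(z)<G_{t+1}(y_t)$, set $y_{t+1}=z$. Otherwise set $y_{t+1}=y_t$.
4. If $\|y_{t^*}-x\|\ge r_j/2$, let $z=y_{t^*}$, labelled as an exit. Otherwise make the *last call* $\mathrm{Search}_{j+1}(y_{t^*},\theta)$. If it returns a minimum, let $z$ be this minimum. If it does not, fail.
5. Return $z$ if (1) holds. Otherwise fail.

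Since $r_{j+1}\le r_j/2$, each inner call works in a ball contained in $B(x,r_j)$. Hence $\mathrm{Search}_j$ is a routine of level $j$.

The random walk makes exits rare. An exit provides a second point that is almost as good as the current one and lies at a definite distance from it. Choosing between the two after the next step of the walk gives a definite expected gain. The total expected gain is bounded, so few calls return an exit, and the call at the random time $t^*$ is unlikely to be one of them.

### 4.2 Correctness and computational complexity

Put $m_1=3d$ and $m_{j+1}=\lfloor m_j/14^j\rfloor$. By the choice of $J$ we have $m_J=0$.

**Proposition 9.** *Let $x$ be fixed and let $Q$ be a cube of level $j$ on which $\|c\|\le M^2$. If $j\ge1$, assume $\operatorname{exc}(x,r_j,Q)\le m_j$. For $\theta$ uniform on $Q$, the call $\mathrm{Search}_j(x,\theta)$ fails with probability at most $5\delta_j$.*

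*Proof of Theorem 1.* A unimodal density bounded by $\varphi$ has total variation at most $2\varphi$. Averaging it over the grid intervals of length $s_0=M^{-7}$ changes it by at most $2\varphi s_0$ in $L^1$. Up to total variation distance $2(N+d)\varphi s_0\le1/M$, we may therefore assume that $\theta$ is uniform given its cube of level $0$.

By Markov's inequality, this cube contains a point with $\|c\|>M^2$ with probability at most $16\Lambda^4/M^8\le1/M$. Proposition 9 now bounds the failure probability by $7/M$.

There are at most $\prod_{j=1}^J\delta_j^{-6}\le M^{6.5\cdot14^J}$ calls of $\mathrm{Descend}$, and hence at most $M^{7\cdot14^J}$ steps. Minimality of $J$ gives $J\le2+\sqrt{2\log_{14}3d}$, so $7\cdot14^J\le a(d)$. ∎

The remaining work is sampling and evaluating the network. The total cost is $O\big(M^{a(d)}(\sum_ln_ln_{l-1}+d^2)\big)$ operations.

### 4.3 Discussion

**Relation to piecewise linear optimization.** Regularity corresponds to the linear independence kink qualification used in [2], whose genericity is studied in [5]. Without such a condition, even testing stationarity is hard [6]. Its dependence on the dimension is examined in [7]. Random parameter noise does not remove the hardness of the global problem of verification [8]. We are not aware of an earlier bound subexponential in $d$ for finding exact local minima of perturbed deep networks.

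**Relation to the simplex algorithm.** For linear programs, the shadow vertex rule has polynomial smoothed complexity [4, 9]. Polynomial bounds with an unperturbed constraint matrix are obtained in [10]. These analyses concern one pivot rule on one convex feasible region.

**Origin of the techniques.** That a random linear term makes ties rare is the principle behind isolation lemmas [11, 12]. Inserting a true instance at a random position among simulated ones is a standard device. Lemma 8 follows the strategy of excluding sequences of small improvements used for local max-cut [13, 14], and Lemma 7 counts layer by layer as in [15]. The network of Theorem 3 combines Nesterov's nonsmooth Chebyshev–Rosenbrock function [16] with Telgarsky's iterated sawtooth [17]. We add coordinates that store the perturbation and cancel it.

## 5 Summary

For random biases and a random tilt, finite termination in deep ReLU programming can be strengthened to $M^{d^{o(1)}}$ steps at any depth. The unmodified DRLSimplex algorithm is also subexponential. Its exponent grows like $\sqrt{Ld}$ until the depth reaches $d^{1/3}$, and then stays at $d^{2/3}$.

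The constants are large, and the results are asymptotic. They do not cover training losses in which many neurons share one bias. The starting points in Theorem 3 depend on $\theta$. They show that Theorem 2 is sharp, but leave open whether DRLSimplex is faster from a fixed starting point. It is also open whether Theorem 1 holds with a polynomial bound.

## A Proofs and auxiliary results

### A.1 Almost critical neurons and excess

*Proof of Lemma 4.* The difference $A_i(y;b)-b_i$ depends only on biases of earlier layers. For a fixed point $y$ and a fixed set $I$ of neurons, successive conditioning gives
$$\mathbb P\big[|A_i(y;b)|\le a\text{ for all }i\in I\big]\le(2a\psi)^{|I|}.$$
Let $Y_\rho$ be an $R\rho$-net of $B$ with at most $(3/\rho)^d$ points.

1. If $E(m,\rho)$ fails, some point of $Y_\rho$ has $d+m$ arguments of modulus at most $3\Lambda R\rho$. This has probability at most $(3/\rho)^d(6N\Lambda R\psi\rho)^{d+m}\le M_\psi^{d+m}\rho^m$.

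2. Count the points of $Y_\rho$ with at least $d$ arguments of modulus at most $\Lambda R\rho$. The expected count is at most $(3/\rho)^d(2N\Lambda R\psi\rho)^d\le M_\psi^d$. There are finitely many vertices, so for small $\rho$ distinct vertices in $B$ give distinct counted points. Apply Fatou's lemma as $\rho\to0$.

3. Letting $\rho\to0$ in part 1 with $m=1$ shows that almost surely each vertex $v\in B$ has exactly $d$ zeros. An edge ending at $v$ shares the nonzero signs of $v$ and has at least $d-1$ zeros. Its pattern thus arises by replacing one zero of $H(v)$ by $\pm1$. ∎

*Proof of Lemma 6.* Put $n=m'+1$ and $\mathcal C=\mathcal C(x,r,Q)$. Suppose the event occurs at $y$. Choose $I\subset\mathcal C(y,r',Q')\subset\mathcal C$ with $|I|=d+n$. The Lipschitz bound gives $|A_i(y;b)|\le2\Lambda r'$ for $i\in I$.

Let $P$ be the set of neurons outside $I$ with $A_i(y;b)>0$. The pair $(I,P)$ is determined by the at most $m$ neurons of $\mathcal C\setminus I$ and their activities. It therefore belongs to a fixed list of at most $M^m$ pairs.

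Let $b'$ be the bias vector for which the arguments at $y$ are $a_i=0$ for $i\in I$ and $a_i=A_i(y;b)$ otherwise. Write $W_{ih}$ for the weight from neuron $h$ to neuron $i$. Then
$$b'_i=a_i-(W_1y)_i\quad\text{in the first layer},\qquad b'_i=a_i-\sum_{h\in P}W_{ih}a_h\quad\text{in later layers}.$$
For fixed $(I,P)$, this is linear in the $d+(N-d-n)$ variables $y$ and $(a_i)_{i\notin I}$. So $b'$ lies in a subspace $V_{I,P}$ of dimension $N-n$ that depends only on the pair.

Varying the bias of an active neuron shows that $|W_{ih}|\le\Lambda$. Hence
$$\|b'-b\|_\infty\le2\Lambda r'(1+N\Lambda)\le4N\Lambda^2r'.$$

Choose a maximal minor of largest modulus in a basis matrix of $V_{I,P}$. By Cramer's rule, on $V_{I,P}$ the other $n$ coordinates are linear combinations of the selected $N-n$ coordinates, with coefficients in $[-1,1]$. The vector $b$ satisfies each of these $n$ equations up to an error of $4N^2\Lambda^2r'$. Given the selected coordinates, this has probability at most $(8N^2\Lambda^2r'/s)^n\le(M^2r'/s)^n$. Sum over the pairs. ∎

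### A.2 The nested algorithm

*Proof of Proposition 9.* We use downward induction on $j$.

Let $j=J$. Almost surely the network is regular and no argument vanishes at $x$. By Lemma 5, the ball $B(x,r_J)$ contains at most one vertex. DRLSimplex thus stops or leaves the ball within $2d+1\le M$ steps, and $\mathrm{Descend}$ does not fail.

Let $j<J$. We use the notation of Section 3.3, write $Q'$ for the cube of level $j+1$ containing $\theta$, and put
$$D_t=G_t(y_t)-G_t(x).$$
Consider four events.

- $E_1$: some ball $B(y,r_{j+1})\subset B(x,r_j)$ has $\operatorname{exc}(y,r_{j+1},Q')>m_{j+1}$.
- $E_2$: $E_1$ does not occur, and the last call is made and fails.
- $E_3$: the last call is made and returns an exit.
- $E_4$: $D_{t^*}>\delta_j^6/2$.

If none occurs, line 4 of Algorithm 1 produces a point $z$. By (2), and by (1) at level $j+1$, it satisfies $F_\theta(z)-F_\theta(x)\le\delta_j^6/2+2\delta^6\le\delta_j^6$. The call then does not fail.

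*The event $E_1$.* For $j\ge1$ put $n=m_{j+1}+1$. Then $m_j<14^jn$, so $M^{m_j}\le\delta_j^{-n}$. Also $M^2r_{j+1}/s_j=M^2s_j\le\delta_j^5$. Lemma 6 gives $\mathbb P[E_1]\le\delta_j^{4n}\le\delta_j$.

For $j=0$, the event implies that some point of $B(x,R)$ has $4d$ arguments of modulus at most $2\Lambda\delta_1$. Lemma 4 with $\psi=M^7$, $m=3d$ and $\rho=\delta_1$ gives $\mathbb P[E_1]\le M^{32d}M^{-42d}\le\delta_0$.

*The event $E_2$.* Before the last call, the procedure uses $\theta$ only through $Q'$. Condition on $Q'$ and on all random choices made so far. Then $y_{t^*}$ is fixed, $E_1$ is decided, and $\theta$ is uniform on $Q'$. The induction hypothesis gives $\mathbb P[E_2]\le5\delta_{j+1}\le\delta_j$.

*A change of distribution.* Let $\mathcal G$ be the set of corners of the cubes of level $j+1$ in $Q$. Given $t^*$ and the increments, $(\bar b,c_0)$ is uniform on $\mathcal G-(0,S_{t^*})$. The offsets $\theta_t-(\bar b,c_t)$, including the one at $t^*$, are uniform and independent of each other and of these variables.

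In a *modified experiment*, we draw $(\bar b,c_0)$ uniformly from $\mathcal G$, independently of everything else, and put $c_t=c_0+S_t$. The shift $S_{t^*}$ lies in $s_{j+1}\mathbb Z^d$, and $\mathbb E\|S_t\|^2=t\delta^8\le\delta^2$. The total variation distance between the two experiments is therefore at most
$$\mathbb E\|S_{t^*}\|_1/s_j\le\sqrt d\,\delta/s_j=\sqrt d\,s_j\le\delta_j .$$

In the modified experiment, we continue the loop of line 3 up to $t=T-1$ and identify the last call with its call at time $t^*$. This whole process is independent of $t^*$. Moreover, $\xi_{t+1}$ is independent of everything up to and including the call at time $t$. We bound $E_3$ and $E_4$ in this experiment.

Put $\Gamma_t=G_{t+1}(y_t)-G_{t+1}(y_{t+1})\ge0$. Since $G_{t+1}=G_t+\langle\xi_{t+1},\cdot\rangle$,
$$D_t=Z_t-\sum_{u<t}\Gamma_u,\qquad Z_t=\sum_{u<t}\langle\xi_{u+1},y_u-x\rangle .\tag{3}$$
Here $Z$ is a martingale with $\mathbb EZ_t^2\le R^2\delta^2$.

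*The event $E_4$.* By (3), $D_{t^*}\le Z_{t^*}$. Hence $\mathbb P[E_4]\le2R\delta/\delta_j^6\le\delta_j$.

*The event $E_3$.* Suppose the call at time $t$ returns an exit $z$. Then $\|z-y_t\|\ge\delta/2$. By (1) and (2), $G_t(z)\le G_t(y_t)+2\delta^6$. Therefore
$$\Gamma_t\ge\langle\xi_{t+1},y_t-z\rangle_+-2\delta^6 .$$
The conditional expectation of the right side is
$$\frac{\delta^4\|y_t-z\|_1}{2d}-2\delta^6\ \ge\ \frac{\delta^5}{8d}.$$
Let $X$ be the number of times $t<T$ at which an exit is returned. Using (3) and $\mathbb E\|c_T\|\le M^2+\delta$, we obtain
$$\frac{\delta^5}{8d}\,\mathbb EX\le\mathbb E\sum_{t<T}\Gamma_t=-\mathbb ED_T\le(\Lambda+M^2+\delta)R\le2M^2R .$$
Since $t^*$ is uniform and independent of the process,
$$\mathbb P[E_3]=\mathbb EX/T\le16dRM^2\delta\le M^3\delta_j^{14}\le\delta_j .$$

The four events and the change of distribution each contribute at most $\delta_j$. ∎

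### A.3 Arbitrary pivot rules

*Proof of Lemma 7.* Let $V$ be the subspace. For $y\in V$, define the *coarse pattern* $\hat H(y)$ by replacing $H(y)_i$ with zero whenever $|A_i(y;b)|\le\Lambda R\rho$.

The orthogonal projection of $B$ to $V$ has an $R\rho/2$-net $Y$ with at most $(5/\rho)^k$ points. Each vertex $v$ to be counted lies within $R\rho$ of some $y\in Y$. If $\hat H(y)_i\ne0$, then $H(v)_i=\hat H(y)_i$. If $\hat H(y)_i=0$, then $|A_i(v;b)|\le2\Lambda R\rho$. Fewer than $d+m$ neurons are of the second kind, and at least $d$ of them vanish at $v$. So $H(v)$ differs from $\hat H(y)$ in fewer than $m$ entries, and each coarse pattern accounts for at most $M^m$ vertices.

It remains to show that $V$ carries at most $M^{kL}$ coarse patterns. Let $q(n,k)$ be the largest number of sign vectors of $n$ affine functions on a space of dimension $k$. A new hyperplane splits only cells that it meets, each into at most three parts. Thus $q(n,k)\le q(n-1,k)+2q(n-1,k-1)$, and by induction $q(n,k)\le(2n+1)^k$.

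Now record the signs of $A_i$ and $A_i\pm\Lambda R\rho$ layer by layer. Given the record of the earlier layers, these are at most $3N$ affine functions. So there are at most $(6N+1)^{kL}\le M^{kL}$ records, and the record determines the coarse pattern. ∎

*Proof of Lemma 8.* Call a sequence of vertices $(v_0,\dots,v_k)$ a *frame* if each $v_i$, $i\ge1$, has distance more than $\eta$ from the affine hull of $v_0,\dots,v_{i-1}$ and has a neighbor within distance $\eta$ of that hull. There are at most $n(2dU)^k$ frames.

A connected set of more than $U$ vertices contains a frame. Indeed, given $v_0,\dots,v_{i-1}$, some but not all of its vertices lie within $\eta$ of their hull, and one of its edges joins the two classes.

Fix a frame, and let $D$ be the $k\times d$ matrix with rows $v_i-v_0$. Gram–Schmidt orthogonalization gives $\det(DD^\top)\ge\eta^{2k}$. By the Cauchy–Binet formula, some $k\times k$ minor has modulus at least $(\eta/\sqrt d)^k$. Conditioning on the remaining coordinates of $c$ shows that $Dc$ has density at most $(\varphi\sqrt d/\eta)^k$.

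If $f+\langle c,\cdot\rangle$ varies by at most $\Delta$ on the frame, then $Dc$ lies in a fixed cube of side $2\Delta$. This has probability at most $(2\Delta\varphi\sqrt d/\eta)^k$. Sum over the frames. ∎

*Proof of Theorem 2.* Let $k\ge8$ and $m\ge1$ be integers to be chosen. With $U$ as in Lemma 7, put
$$\rho=M^{-1-d/m}t^{-2/m},\qquad\eta=\frac{R\rho}2,\qquad\Delta=\frac{\eta}{4d^{3/2}U\varphi M^{d/k}t^{2/k}} .$$
Consider the graph of the vertices in $B$ and the edges between them. It depends only on $b$. Each of the following events has probability at most $t^{-2}$.

- $E(m,\rho)$ fails. This follows from Lemma 4.
- $\|c\|>\Lambda\sqrt t$. This follows from Markov's inequality.
- $E(m,\rho)$ holds, and $F_\theta$ varies by at most $\Delta$ on a connected set of more than $U$ vertices. To see this, condition on $b$, apply Lemmas 7 and 8, and use parts 2 and 3 of Lemma 4.

Suppose none occurs. Then $F_\theta$ varies by at most $4R\Lambda\sqrt t$ on $B$, so its range is covered by at most $5R\Lambda\sqrt t/\Delta$ intervals of length $\Delta$. On a descending edge path, the vertices with values in one interval are consecutive, so there are at most $U$ of them. The number of vertices on the path is therefore at most
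$$5R\Lambda\sqrt t\,U/\Delta\le M^{2+d/k}U^2t^{3/4}/\rho .$$
A run that visits $h$ vertices has at most $(d+1)(h+1)$ steps. Hence
$$\mathcal T\le M^{4+d/k+d/m}\,U^2\,t^{3/4+2/m}.$$

If $L\le d^{1/3}$, take $k=\lceil\sqrt{d/L}\rceil$ and $m=\lceil\sqrt d\rceil$, and use $U\le M^{m+kL}$. The exponent of $M$ is at most $6\sqrt{Ld}+2L+6$.

If $L>d^{1/3}$, take $k=\lceil d^{1/3}\rceil$ and $m=\lceil d^{2/3}\rceil$, and use $U\le M^{m+k(2+d/m)}t^{2k/m}$. The exponent of $M$ is $5d^{2/3}+O(d^{1/3})$, and that of $t$ is $3/4+(4k+2)/m$.

For large $d$ we have $k\ge8$ and $\mathcal T\le tM^{7\gamma}$ in both cases. Integrating the tail bound gives the expectation. ∎

### A.4 Networks with long valleys

*Proof of Theorem 3.* The notation in this proof is independent of Sections 3 and 4. Put
$$k=\big\lfloor\sqrt{d/L}/100\big\rfloor\ge1,\qquad w=\big\lceil(2d/L^3)^{1/2}\big\rceil\ge2,$$
$$K=16w^2,\quad\kappa=K^{1-L},\quad\eta=\kappa/100,\quad\varepsilon=\eta/40,\quad P=7L,\quad P'=13kL .$$
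From $K\le w^6$, $k+1\le w^k$, $100<w^7$ and $4000<w^{12}$ we get
$$w^{-P}\le\eta,\qquad(k+1)w^{-P'}<\varepsilon\kappa^k .\tag{4}$$
The inputs are $u_0,\dots,u_k$ and further coordinates $y_j$, called *digits*.

**Direct connections.** We let the output read the inputs directly. Each neuron may do so too, with weights of $\ell_1$-norm at most $2$. To obtain a layered network, add $d$ neurons to each layer. In the first layer they compute $(x_j+w+2)_+$ for each input $x_j$, and in later layers they copy their predecessors. On $[-w-1,w+1]^d$ they stay active under the perturbation.

On this box, the bias perturbation therefore adds a constant to the output and a constant *shift* to the argument of each original neuron. Each shift has modulus at most $2L\|b-b^0\|_\infty\le1/100$.

**The network.** Put $t_a=\frac14+\frac a{4w}$ for $a=0,\dots,2w$. Let $\zeta$ vanish outside $[\frac14,\frac34]$, take the value $a\bmod2$ at $t_a$, and be affine in between. Then
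$$\zeta(t)=\sum_a\alpha_a(t-t_a)_+\quad\text{with}\quad\sum_a|\alpha_a|=K.$$

A *tuned* neuron $\nu$ has $P$ digits of its own, and $\sum_{h=1}^Pw^{-h}y_{\nu,h}$ is subtracted from its argument. We write $e_\nu$ for its shift minus this sum. For $i=1,\dots,k$ and $l=1,\dots,L-1$, define with tuned neurons in layer $l$
$$S_{i,0}=u_{i-1},\qquad S_{i,l}=K^{-1}\sum_a\alpha_a\big(S_{i,l-1}-K^{1-l}t_a+e_{i,l,a}\big)_+ .$$
In layer $L$, a tuned neuron has the argument $z_i=\kappa u_i-S_{i,L-1}+e_i$.

The output is the sum of the following terms. Their neurons lie in layer $L$, and the remaining shifts are not displayed.

- *Valley.* For each $i\ge1$, the term $2(z_i)_+-(z_i+1)_+$. Its two neurons have the same incoming weights.
- *Drive and walls.* The term $-\varepsilon u_0+(-u_0)_++(u_0-1)_+$.
- *Wells.* For each digit, the term $\operatorname{dist}(y_j,\{-w,\dots,w\})$, written as an affine function plus one neuron for each kink.
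- *Gates.* For each $i\ge0$, with $P'$ new digits, the term $-\frac1{100}\sum_{h=1}^{P'}w^{-h}g(u_i,y_{i,h})$, where
$$g(u,y)=16\sum_{a=-w+1}^w\Big(y-a+\frac12+\frac u{16}\Big)_+-wu .$$

There are at most $3kLw$ tuned neurons. The construction thus uses at most $21kL^2w+27k^2L\le d$ inputs, since $w\le3(d/L^3)^{1/2}$. Unused inputs become digits that have only a well.

The number of neurons is $d^{O(1)}$. Because $K^{-1}\sum_a|\alpha_a|=1$, all arguments are $O(L^2)$-Lipschitz in the inputs and biases. The output weights are bounded, so $\Lambda=O(NL^2)$. We take $R=(w+1)\sqrt d$.

**Cancelling the perturbation.** The kink of the $j$-th well at an integer $a$ moves to a point $p_{j,a}$ within $1/100$ of $a$. Within distance $1/8$ of that point, the well equals $|y_j-p_{j,a}|$ plus a constant.

If $|u|\le2$ and $|y-a|\le1/4$ for some $a\in\{-w,\dots,w\}$, then exactly $a+w$ neurons of a shifted gate are active. There $g$ is affine, with $\partial_ug=a$ and $|\partial_yg|\le32w$.

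Given numbers $q_{h,a}$ within $1/100$ of $a\in\{-w,\dots,w\}$, every $\beta\in[-1,1]$ lies within $w^{-n}$ of some sum $\sum_{h=1}^nw^{-h}q_{h,a_h}$. Indeed, let $a_1$ be an integer nearest to $w\beta$, and repeat with $w\beta-q_{1,a_1}\in[-1,1]$.

Apply this to the shift of each tuned neuron, using the kink positions of its digits. Apply it also to $100c_{u_i}$, where $c_{u_i}$ is the tilt of $u_i$, using the exact integers for its gate digits. This selects an integer $a_j$ for each digit, with $a_j=0$ for unused ones. Put $y_j^*=p_{j,a_j}$ and
$$\mathcal D=\{(u,y):\|u\|_\infty\le2,\ \|y-y^*\|_1\le\eta\}\subset[-w-1,w+1]^d .$$
By (4), every tuned neuron satisfies $|e_\nu|\le2\eta$ on $\mathcal D$. The gates reduce the tilt of $u_i$ to a number $\tilde c_i$ with $|\tilde c_i|\le w^{-P'}$.

Put $v_{i,l}=K^lS_{i,l}$. On $\mathcal D$ we have
$$|v_{i,l}-\zeta(v_{i,l-1})|\le2\eta K^l\le\tfrac1{50},\qquad|u_i-v_{i,L-1}|\le|z_i|/\kappa+\tfrac1{50}.\tag{5}$$
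The first inequality also gives $|z_i|\le4\kappa\le1/16$, so the second neuron of each valley term is active. On $\mathcal D$ we thus have $F_\theta=\text{const}+\Phi+\ell$, where
$$\Phi=Y(y)+\sum_{i=1}^k|z_i|+\omega(u_0),\qquad\ell=-\varepsilon u_0+\langle\tilde c,u\rangle .$$
Here $\omega\ge0$ consists of the two shifted walls. The function $Y$ collects the wells and the linear terms in $y$, normalized by $Y(y^*)=0$. These linear terms have coefficients of modulus at most $0.33$, so $Y(y)\ge\|y-y^*\|_1/2$. By (4), $|\ell|\le4\varepsilon=\eta/10$.

**Paths stay in the valley.** Let $\Omega$ be the set of interior points of $\mathcal D$ with $\Phi<\eta/10$ and $u_0<1/4$. It is open. It contains the point with $y=y^*$, $u_0=1/8$ and $z_1=\dots=z_k=0$, obtained by solving for $u_1,\dots,u_k$ in turn.

Consider a path from $\Omega$ that does not increase $F_\theta$. As long as it is in $\mathcal D$, it satisfies $\Phi\le3\eta/10$. This implies $\|y-y^*\|_1<\eta$, $|u_0|<2$ and $|z_i|\le\eta$. By (5),
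$$|u_i-\zeta(v_{i,L-2})|\le\tfrac1{20}\qquad(i=1,\dots,k),\tag{6}$$
so also $|u_i|<2$. The path never reaches the boundary of $\mathcal D$, which proves the first property.

**There is no early local minimum.** At an interior point of $\mathcal D$ with $u_0<3/4$, increase $u_0$ by a small $s>0$, and keep $y$ and all $z_i$ fixed. Then $\Phi$ does not increase. Since $S_{i,L-1}$ is $1$-Lipschitz in $u_{i-1}$, the coordinate $u_i$ changes by at most $\kappa^{-i}s$. By (4), the change of $\ell$ is at most
$$-\varepsilon s+(k+1)w^{-P'}\kappa^{-k}s<0.$$
A path that ends at a local minimum must therefore reach $u_0\ge3/4$.

**Counting segments.** Say that a function along the path *alternates $n$ times* if at $n+1$ increasing times its values are alternately at most $1/4$ and at least $3/4$. Suppose a continuous function $v$ alternates $n$ times and $|v'-\zeta(v)|\le1/4$. During each alternation, $v$ passes through $t_0,\dots,t_{2w}$ in increasing or decreasing order. Hence $v'$ alternates $2wn$ times.

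The coordinate $u_0$ alternates once. By (5) and (6), the observation applies to each of the $L-1$ links in the sequence $u_{i-1}=v_{i,0},\dots,v_{i,L-2},u_i$. So $u_k$ alternates $(2w)^{k(L-1)}$ times. It is monotone on each segment, so the number of segments is at least
$$(2w)^{k(L-1)}\ge(2d/L^3)^{kL/4}\ge(2d/L^3)^{\sqrt{Ld}/800}.$$

**The case $c=0$.** Take $L=w=2$ and $k=d-1$, and omit all digits, wells and gates. The shifts have modulus at most $4\cdot10^{-5}<2\eta$, so no tuning is needed, and $\tilde c=0$. The same argument gives $4^{d-1}$ segments. ∎
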